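\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\def\ve{\varepsilon}
\def\R{{\mathbb R}}
\def\L{{\bf L}}
\def\E{{\cal E}}
\def\F{{\cal F}}
\def\IPC{{\cal IP}_C}
\def\TP{{\cal IP}}
\def\meas{\hbox{meas}}
\def\endproof{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{\bf A Short Proof of Lower Semicontinuity and $\Gamma$-Convergence for Mollified Irrigation Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the results of Bressan, Vecchiato and Zikatanov on mollified irrigation costs: lower semicontinuity, existence of minimizers, and $\Gamma$-convergence for both of their mollifications. The Cauchy--Schwarz inequality shows that the mollified multiplicity depends continuously on the irrigation plan, uniformly in space. All the lower bounds then reduce to the semicontinuity of length with a fixed continuous weight.
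\end{abstract}

\section{Introduction}
\label{sec:1}
The purpose of this note is to simplify the analysis of a Lagrangian approximation scheme for ramified transport.

Networks whose cost is a concave function of the flux go back to Gilbert \cite{G}. The theory was extended to general measures in \cite{MMS, X}, and is presented in the monograph \cite{BCM}. In its Lagrangian form, the cost of moving a particle depends on the multiplicity, that is, on the mass of all particles visiting the same point.

Bressan, Vecchiato and Zikatanov \cite{BVZ} proposed two ways to mollify the multiplicity. For the first, they show that the resulting cost is lower semicontinuous, has a minimizer, and $\Gamma$-converges to the irrigation cost (Proposition~3.2 and Theorems~3.3 and~4.3 in \cite{BVZ}). For the second they show $\Gamma$-convergence (Theorem~5.4 in \cite{BVZ}). Their proofs rest on three upper semicontinuity results for multiplicities, modeled on \cite{BCM}. Each of these discards the particles that stop late, and then follows subsequences which depend on the particle. For the cost without mollification, a streamlined treatment is due to Pegon \cite{P}. It also begins with truncation and upper semicontinuity, and then approximates the integrand from below by functions that are jointly continuous in the point and in the plan.

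Here these steps are replaced by a single estimate: for a fixed mollification parameter, the multiplicities converge {\it uniformly} on $\R^d$. The weights along a sequence of plans can therefore be bounded below by one continuous weight. Both $\Gamma$-liminf inequalities follow by comparison with this case. No result of \cite{BVZ} is assumed, nor is the lower semicontinuity of the original cost. Moreover, the argument applies to arbitrary parameterizations, whereas Proposition~3.2 in \cite{BVZ} requires arc length.

The other ingredients are known. Semicontinuity of weighted length is classical \cite{D}, and our weak convergence argument is a variant of the one in \cite[Proposition~1.5]{P}. Semicontinuity of stopping times, and the direct method based on Skorokhod's theorem, are as in \cite[Chapter~3]{BCM}. The $\Gamma$-convergence of increasing families is a general principle \cite[Chapter~5]{DM}. We include these short arguments in full.

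Section~\ref{sec:2} fixes the notation. Section~\ref{sec:3} contains the uniform estimate, followed by lower semicontinuity and existence. The two $\Gamma$-convergence theorems are proved in Sections~\ref{sec:4} and~\ref{sec:5}. The existence of optimal tree shapes \cite[Section~7]{BVZ} does not involve mollification and is not discussed here.

Semicontinuity results for other Lagrangian costs can be found in \cite{BW, BS, KM}.

\section{Review of irrigation plans}
\label{sec:2}
Fix $M>0$ and $\alpha\in[0,1]$, and let $\Theta=[0,M]$ carry the Lebesgue measure. By a {\it path} we mean a 1-Lipschitz map $\gamma:\R_+\to\R^d$ with $\gamma(0)=0$. Its {\it stopping time} is the least $T\in[0,+\infty]$ such that $\gamma$ is constant on $[T,+\infty[\,$.

\begin{definition} {\bf (irrigation plan).}
An irrigation plan is a measurable map $\chi:\Theta\times\R_+\to\R^d$ such that each $\chi(\theta)\doteq\chi(\theta,\cdot)$ is a path with finite stopping time $T(\theta)$. We write $\chi\in\IPC$ if $\int_\Theta T(\theta)\,d\theta\le C$. We write $\chi\in\TP(\mu)$ if the endpoint map $\theta\mapsto\chi(\theta,T(\theta))$ pushes the Lebesgue measure forward to $\mu$.
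\end{definition}

Null sets of particles $\theta$ will be disregarded. The notation $\chi_n\to\chi$ means that $d(\chi_n(\theta),\chi(\theta))\to0$ for a.e.~$\theta$, where
$$d(\gamma,\gamma')~\doteq~\sup_{k\ge1}\,{1\over k}\,\|\gamma-\gamma'\|_{\L^\infty([0,k])}\,.$$
Since paths satisfy $|\gamma(t)|\le t$, and $]t,t+1]$ contains an integer $k\geq 1$, one has
\begin{equation}\label{dist}
d(\gamma,\gamma')\le2,\qquad\qquad |\gamma(t)-\gamma'(t)|\le(1+t)\,d(\gamma,\gamma').
\end{equation}

For a Borel function $V:\R^d\to\R_+$, set
$$\F(V,\chi)~\doteq~\int_\Theta\int_{\R_+}V\bigl(\chi(\theta,t)\bigr)^{\alpha-1}\,|\dot\chi(\theta,t)|\,dt\,d\theta .$$
Here the dot denotes the time derivative. As usual, $0^0=1$, $0^{\alpha-1}=+\infty$ for $\alpha<1$, and $\infty\cdot0=0$. The functional $\F$ is non-increasing in $V$, and by monotone convergence
\begin{equation}\label{mon}
V_k\downarrow V\qquad\Longrightarrow\qquad\F(V_k,\chi)\uparrow\F(V,\chi).
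\end{equation}

\begin{definition} {\bf (irrigation cost).}
The multiplicity of a point $x$ and the cost of a plan $\chi$ are
$$|x|_\chi\doteq\meas\bigl\{\theta\,;~x\in\chi(\theta,\R_+)\bigr\},\qquad\quad\E^\alpha(\chi)\doteq\F\bigl(|\cdot|_\chi\,,\chi\bigr).$$
\end{definition}

Two standard facts will be needed, and only for the existence of minimizers. First, every plan can be re-parameterized by arc length (see for example \cite[Section~2.3]{BW}). This preserves the range, the endpoint and the line integrals of each path, and makes its stopping time equal to its length. The second fact combines the theorems of Prokhorov and Skorokhod; see \cite{S} and \cite[Sections~8.5--8.6]{B}.

\begin{theorem}\label{t:PS} {\bf (compactness in distribution).}
Let $X$ be a compact metric space and let $u_n:\Theta\to X$ be measurable. Then there exist a subsequence $(u_{n_k})$ and measurable maps $v_k,v:\Theta\to X$ such that $v_k$ has the same distribution as $u_{n_k}$, and $v_k\to v$ a.e.
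\end{theorem}

\section{The mollified irrigation cost}
\label{sec:3}
Let $J:\R_+\to[0,1]$ be non-increasing, with Lipschitz constant $L$, and assume $J(0)=1$ and $J(r)\to0$ as $r\to\infty$. Call
$$\rho_\chi(\theta,x)~\doteq~\min_{t\ge0}|\chi(\theta,t)-x|$$
the distance from $x$ to the path $\chi(\theta)$. For $\ve>0$, the mollified multiplicity and cost of \cite{BVZ} are
\begin{equation}\label{W}
W_\ve(x,\chi)\doteq\int_\Theta J\Bigl({\rho_\chi(\theta,x)\over\ve}\Bigr)\,d\theta,\qquad\quad
\E^\alpha_\ve(\chi)\doteq\F\bigl(W_\ve(\cdot,\chi),\chi\bigr).
\end{equation}
The function $W_\ve(\cdot,\chi)$ is Lipschitz continuous, with values in $[0,M]$. The key estimate concerns its dependence on $\chi$.

\begin{proposition}\label{p:31}
Let $\chi_n\in\IPC$ and $\chi_n\to\chi$, where $\chi$ is a measurable family of paths. Then $\chi\in\IPC$, and
\begin{equation}\label{om}
\omega_n~\doteq~\int_\Theta\|\chi_n(\theta)-\chi(\theta)\|_{\L^\infty(\R_+)}^{1/2}\,d\theta~\to~0,
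\end{equation}
\begin{equation}\label{unif}
\sup_{x\in\R^d}\bigl|W_\ve(x,\chi_n)-W_\ve(x,\chi)\bigr|~\le~(L/\ve)^{1/2}\,\omega_n\,.
\end{equation}
\end{proposition}

{\bf Proof.} {\bf 1.} Let $T_n,T$ be the stopping times. A limit of paths which are constant on $[\lambda,+\infty[$ is constant there. Hence $T\le\liminf_nT_n$ a.e., and $\chi\in\IPC$ by Fatou's lemma.

{\bf 2.} After time $T_n(\theta)+T(\theta)$ both paths are at rest. By (\ref{dist}),
$$\|\chi_n(\theta)-\chi(\theta)\|_{\L^\infty}~\le~\bigl(1+T_n(\theta)+T(\theta)\bigr)\,d\bigl(\chi_n(\theta),\chi(\theta)\bigr).$$
The Cauchy--Schwarz inequality and bounded convergence now give
$$\omega_n^2~\le~(M+2C)\int_\Theta d\bigl(\chi_n(\theta),\chi(\theta)\bigr)\,d\theta~\to~0.$$

{\bf 3.} The numbers $a=\rho_{\chi_n}(\theta,x)$ and $b=\rho_\chi(\theta,x)$ differ by at most $\|\chi_n(\theta)-\chi(\theta)\|_{\L^\infty}$, and
$$|J(a/\ve)-J(b/\ve)|~\le~\min\bigl\{1,\,L|a-b|/\ve\bigr\}~\le~\bigl(L|a-b|/\ve\bigr)^{1/2}.$$
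Integration over $\Theta$ yields (\ref{unif}).
\endproof

The next statement contains every liminf inequality that we need.

\begin{proposition}\label{p:32}
Fix $\ve>0$. Let $\chi_n\in\IPC$ and $\chi_n\to\chi$. If $V_n$ are Borel functions such that $0\le V_n\le W_\ve(\cdot,\chi_n)+c_n$ for some constants $c_n\to0$, then
$$\liminf_{n\to\infty}\F(V_n,\chi_n)~\ge~\E^\alpha_\ve(\chi).$$
\end{proposition}

{\bf Proof.} {\bf 1.} Given $\delta>0$, consider the bounded continuous weight
$$f~\doteq~\bigl(W_\ve(\cdot,\chi)+\delta\bigr)^{\alpha-1}.$$
By Proposition~\ref{p:31}, for all large $n$ one has $V_n^{\alpha-1}\ge f$ on the whole of $\R^d$.

{\bf 2.} Set $e=\dot\chi/|\dot\chi|$ where $\dot\chi\ne0$, and $e=0$ elsewhere. Since $\iint|e|\le\int T\le C$, dominated convergence gives $f(\chi_n)\,e\to f(\chi)\,e$ in $\L^1(\Theta\times\R_+)$. Moreover, $\dot\chi_n\to\dot\chi$ weakly$^*$ in $\L^\infty(\Theta\times\R_+)$. Indeed, $|\dot\chi_n|\le1$, and the integral of $\dot\chi_n$ over a rectangle $A\times[a,b]$ equals $\int_A\bigl(\chi_n(\theta,b)-\chi_n(\theta,a)\bigr)d\theta$, which tends to that of $\dot\chi$. Therefore
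$$\liminf_{n\to\infty}\F(V_n,\chi_n)~\ge~\lim_{n\to\infty}\iint f(\chi_n)\,e\cdot\dot\chi_n\,dt\,d\theta~=~\iint f(\chi)\,|\dot\chi|\,dt\,d\theta.$$
By (\ref{mon}), the right hand side increases to $\E^\alpha_\ve(\chi)$ as $\delta\downarrow0$.
\endproof

\begin{theorem}\label{t:33} Let $\ve>0$.
\begin{itemize}
\item[(i)] If $\chi_n\in\IPC$ and $\chi_n\to\chi$, then $\E^\alpha_\ve(\chi)\le\liminf_n\E^\alpha_\ve(\chi_n)$.
\item[(ii)] Let $\mu$ be a positive measure of mass $M$ with bounded support. If $\E^\alpha$, or merely $\E^\alpha_\ve$, is finite for some plan in $\TP(\mu)$, then $\E^\alpha_\ve$ attains its minimum on $\TP(\mu)$.
\end{itemize}
\end{theorem}

{\bf Proof.} {\bf 1.} Part (i) is Proposition~\ref{p:32} with $V_n=W_\ve(\cdot,\chi_n)$.

{\bf 2.} Since $J(0)=1$, we have $W_\ve(x,\chi)\ge|x|_\chi$ and so $\E^\alpha_\ve\le\E^\alpha$. In (ii) we can thus take a minimizing sequence $\chi_n\in\TP(\mu)$ with bounded mollified costs. Let $P$ be the nearest point projection onto a closed ball $B$ containing the origin and the support of $\mu$. Then $P\chi_n\in\TP(\mu)$. Since $P$ is 1-Lipschitz, it does not increase speeds, and $W_\ve(Px,P\chi_n)\ge W_\ve(x,\chi_n)$. Hence it does not increase the cost. We may therefore assume that all paths lie in $B$ and are parameterized by arc length. From $W_\ve\le M$ we obtain, for some constant $C$,
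$$\int_\Theta T_n(\theta)\,d\theta~\le~M^{1-\alpha}\,\E^\alpha_\ve(\chi_n)~\le~C.$$

{\bf 3.} On the set $X$ of paths with values in $B$, the distance $d$ induces locally uniform convergence. By Ascoli's theorem, $X$ is compact. The quantities $\int T_n$, $W_\ve(\cdot,\chi_n)$, $\E^\alpha_\ve(\chi_n)$ and the irrigated measure depend only on the distribution of $\theta\mapsto\chi_n(\theta)\in X$. By Theorem~\ref{t:PS} we may thus assume $\chi_n\to\chi$. Proposition~\ref{p:31} shows that $\chi$ is a plan, and by (\ref{om}) the endpoints of $\chi_n$ converge in measure to those of $\chi$. Hence $\chi\in\TP(\mu)$, and by (i) it is a minimizer.
\endproof

\section{$\Gamma$-convergence to the irrigation cost}
\label{sec:4}
Functionals ${\cal G}_\ve$ are said to $\Gamma$-converge to $\E^\alpha$ on $\IPC$ if the following holds for every $\chi\in\IPC$ and every sequence $\ve_n\to0+$.
\begin{itemize}
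\item[${\bf(\Gamma1)}$] Whenever $\chi_n\to\chi$ in $\IPC$, one has $\liminf_n{\cal G}_{\ve_n}(\chi_n)\ge\E^\alpha(\chi)$.
\item[${\bf(\Gamma2)}$] Some sequence $\chi_n\to\chi$ in $\IPC$ satisfies $\limsup_n{\cal G}_{\ve_n}(\chi_n)\le\E^\alpha(\chi)$.
\end{itemize}

\begin{theorem}\label{t:41}
For every $C>0$, the costs $\E^\alpha_\ve$ $\Gamma$-converge to $\E^\alpha$ on $\IPC$ as $\ve\to0$.
\end{theorem}

{\bf Proof.} As $\ve\downarrow0$, the integrand in (\ref{W}) stays equal to 1 if the path $\chi(\theta)$ visits $x$, and decreases to 0 otherwise. Hence $W_\ve(x,\chi)\downarrow|x|_\chi$, and (\ref{mon}) gives
\begin{equation}\label{up}
\E^\alpha_\ve(\chi)~\uparrow~\E^\alpha(\chi).
\end{equation}
This proves ${\bf(\Gamma2)}$, with $\chi_n=\chi$. Next, let $\chi_n\to\chi$ in $\IPC$ and fix $\ve>0$. Since $\ve_n\le\ve$ for large $n$, monotonicity and Theorem~\ref{t:33}(i) yield
$$\liminf_{n\to\infty}\E^\alpha_{\ve_n}(\chi_n)~\ge~\liminf_{n\to\infty}\E^\alpha_\ve(\chi_n)~\ge~\E^\alpha_\ve(\chi).$$
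Letting $\ve\downarrow0$ we obtain ${\bf(\Gamma1)}$.
\endproof

\section{Mollification by a time integral}
\label{sec:5}
Let $K:\R_+\to\,]0,+\infty[$ be continuous and non-increasing, with $1\le\int_0^\infty K<\infty$. Notice that
\begin{equation}\label{tail}
rK(r)~\le~2\int_{r/2}^\infty K(s)\,ds~\to~0\qquad\hbox{as}~~r\to\infty.
\end{equation}
For $\eta>0$, the second mollification of \cite{BVZ} is given by
$$I_\eta(\theta,x)~\doteq~{1\over\eta}\int_0^\infty K\Bigl({|\chi(\theta,t)-x|\over\eta}\Bigr)\,|\dot\chi(\theta,t)|\,dt,$$
$$\widetilde W_\eta(x,\chi)\doteq\int_\Theta\min\bigl\{1,I_\eta(\theta,x)\bigr\}\,d\theta,\qquad\quad
\widetilde\E^\alpha_\eta(\chi)\doteq\F\bigl(\widetilde W_\eta(\cdot,\chi),\chi\bigr).$$

As in the proof of \cite[Proposition~5.1]{BVZ}, we bound $I_\eta$ from below for paths through $x$, and from above for paths far from $x$. Step~2 of the next proof supplies the integrable majorant which is left implicit there.

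\begin{proposition}\label{p:51}
Every irrigation plan satisfies $\limsup_{\eta\to0}\widetilde\E^\alpha_\eta(\chi)\le\E^\alpha(\chi)$.
\end{proposition}

{\bf Proof.} {\bf 1.} The function $u(t)=|\chi(\theta,t)-x|/\eta$ satisfies $|\dot u|\le|\dot\chi|/\eta$. If its range contains an interval $[a,b]$, then
\begin{equation}\label{cross}
I_\eta(\theta,x)~\ge~\int_0^\infty K(u)\,|\dot u|\,dt~\ge~\int_a^bK(s)\,ds.
\end{equation}
For a path through $x$ we can take $[a,b]=[0,|x|/\eta]$. Thus
\begin{equation}\label{low}
\widetilde W_\eta(x,\chi)~\ge~|x|_\chi\cdot\min\Bigl\{1,\int_0^{|x|/\eta}K(s)\,ds\Bigr\}.
\end{equation}
In particular, $\liminf_{\eta\to0}\widetilde W_\eta(x,\chi)\ge|x|_\chi$ for every $x\ne0$.

{\bf 2.} If almost every path is constant, both costs vanish. Otherwise, for some $r>0$, the particles which reach distance $r$ from the origin form a set of measure $m>0$. Let $\eta\le r/3$ and $\kappa\doteq\min\{1,K(2)\}$. If $|x|<\eta$, then (\ref{cross}) applies to all these particles with $[a,b]=[1,2]$, so that $\widetilde W_\eta(x,\chi)\ge\kappa m$. If $|x|\ge\eta$, then (\ref{low}) gives $\widetilde W_\eta(x,\chi)\ge\kappa|x|_\chi$. In both cases
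\begin{equation}\label{dom}
\widetilde W_\eta(x,\chi)~\ge~{\kappa m\over M}\,|x|_\chi\,.
\end{equation}

{\bf 3.} We may assume $\E^\alpha(\chi)<\infty$. By (\ref{dom}), the integrand of $\widetilde\E^\alpha_\eta(\chi)$ is at most a fixed multiple of the integrand of $\E^\alpha(\chi)$. Since $\dot\chi=0$ a.e.~on the set where $\chi=0$, the conclusion follows from step~1 and the reverse Fatou lemma.
\endproof

\begin{theorem}\label{t:52}
For every $C>0$, the costs $\widetilde\E^\alpha_\eta$ $\Gamma$-converge to $\E^\alpha$ on $\IPC$ as $\eta\to0$.
\end{theorem}

{\bf Proof.} Proposition~\ref{p:51} gives ${\bf(\Gamma2)}$, with $\chi_n=\chi$. To prove ${\bf(\Gamma1)}$, fix $\ve>0$ and define $W_\ve$ by (\ref{W}) with the kernel $J(r)=1/\max\{1,r\}$. If $\rho_\chi(\theta,x)\le\ve$, the integrand in (\ref{W}) equals 1. If not, $I_\eta(\theta,x)\le T(\theta)K(\ve/\eta)/\eta$. Consequently, for all $x\in\R^d$ and all $\chi\in\IPC$,
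$$\widetilde W_\eta(x,\chi)~\le~W_\ve(x,\chi)+{C\over\eta}\,K\Bigl({\ve\over\eta}\Bigr).$$
By (\ref{tail}), the last term tends to zero with $\eta$. If $\eta_n\to0$ and $\chi_n\to\chi$ in $\IPC$, we can therefore apply Proposition~\ref{p:32} with $V_n=\widetilde W_{\eta_n}(\cdot,\chi_n)$ and obtain
$$\liminf_{n\to\infty}\widetilde\E^\alpha_{\eta_n}(\chi_n)~\ge~\E^\alpha_\ve(\chi).$$
By (\ref{up}), letting $\ve\downarrow0$ yields ${\bf(\Gamma1)}$.
\endproof

\end{document}
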